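# Whitespace Thresholds for the Rectified Linear Overlap Penalty in the Placement of Very Large-Scale Integration Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yue, Dai and Yu model overlap in circuit placement by a piecewise-linear hat penalty, and observe that it performs well when the region has enough whitespace. We ask whether whitespace guarantees that every placement can be legalized without increasing this penalty. The answer depends discontinuously on the shapes of the cells. For small cells that fit into rows of equal height, every utilization below one suffices. For squares of arbitrary sizes in a square region, an absolute constant suffices, and legalization takes a linear number of slides, none of which increases any pairwise term. If any aspect ratio above one is allowed, no positive utilization suffices. A fixed library of twelve nearly square cells then has overlapping strict local minima at utilization $\Theta(1/n)$, even with equal weights, and this order is optimal. We also show that the legal placements of rectangles of aspect ratio at most $A$ form a connected set below a utilization of order $1/A$. This order is again optimal.

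## 1 Introduction

In very large-scale integration (VLSI) design, a placer must arrange rectangular cells in a given region so that wires are short and no two cells overlap. Analytical placers move the second requirement into the objective, through either bin densities [2] or pairwise terms [1, 3]. The pairwise term of Yue, Dai and Yu [1] is a piecewise-linear hat function, chosen because its slope does not fade near contact. Their convergence analysis concerns stationary points, which may still contain overlaps. In an appendix they report consistently low overlap on one benchmark once the region has about 1.8 times the area of the cells. This raises the question of whether some fixed amount of whitespace always removes the obstructions to descent.

Earlier geometric work on whitespace falls into three groups: packing, reconfiguration and jamming. Packing theorems provide a legal placement; for example, squares always fit into a square of twice their total area [4]. Reconfiguration asks whether one legal placement can be moved to another. This is PSPACE-hard for rectangles in a rectangle [5], and becomes tractable under assumptions on the sizes and on the arrangement of the free space [6]. For unit squares in an integer rectangle with sides at least two, two vacant sites suffice for connectedness, and much is known about the higher topology [7, 8]. Jamming results point the other way. Building on Böröczky [9], Kahle [10] packed $n$ equal discs in a square at density $O(1/n)$ so that no single disc can move.

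These results concern objects that never overlap. A penalty method starts with overlaps, and its cells may have widely different sizes. The relevant obstruction is a placement from which the penalty must rise before it can reach zero, an analogue of the spurious valleys of neural networks [11].

In this paper, we determine when whitespace excludes such placements for three classes of cells. The critical utilization is one for cells in rows, lies between $1/5000$ and $1/2$ for squares, and is zero for rectangles of aspect ratio at most $A$, for every $A>1$. The result for squares comes from an algorithm that grows a cavity around a well-chosen point. The same algorithm connects any two legal placements of rectangles at utilization $1/(5000A)$. We know of no earlier connectedness theorem at constant density that allows arbitrary sizes and arbitrary initial positions. The negative result comes from a rigid cable of overlapping cells stretched along the diagonal of the region.

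Section 2 sets up the model and treats cells in rows. Section 3 presents the legalization algorithm. Section 4 analyzes the strict local minima, and Section 5 concludes.

## 2 The placement problem and the penalty model

### 2.1 Definitions

The region is $[0,W]\times[0,H]$. Cell $i\in\{1,\dots,n\}$ is an axis-parallel rectangle with width $w_i$, height $h_i$ and center $z_i=(x_i,y_i)$. All cells can be translated, and a *placement* is any $z\in\mathbb R^{2n}$. Put
$$
\ell_i=\max(w_i,h_i),\qquad S=\sum_i\ell_i^2,\qquad \rho=\frac1{WH}\sum_iw_ih_i .
$$
We call $\rho$ the *utilization* and $\ell_i/\min(w_i,h_i)$ the *aspect ratio* of cell $i$. Throughout, $t_+=\max(t,0)$ and $\|\cdot\|$ is the $\ell^1$ norm.

With $w_{ij}=(w_i+w_j)/2$ and $h_{ij}=(h_i+h_j)/2$, the boundary and overlap terms of [1] are
$$
\beta_i=\Bigl(\frac{w_i}2-x_i\Bigr)_++\Bigl(x_i+\frac{w_i}2-W\Bigr)_++\Bigl(\frac{h_i}2-y_i\Bigr)_++\Bigl(y_i+\frac{h_i}2-H\Bigr)_+,
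$$
$$
\varphi_{ij}=\min\Bigl\{\Bigl(1-\frac{|x_i-x_j|}{w_{ij}}\Bigr)_+,\ \Bigl(1-\frac{|y_i-y_j|}{h_{ij}}\Bigr)_+\Bigr\}. \tag{1}
$$
The objective is $f=\mathrm{HPWL}+P$, where HPWL is the half-perimeter wirelength and
$$
P=\sum_i\gamma_i\beta_i+\sum_{i<j}\gamma_{ij}\varphi_{ij},\qquad \gamma_i,\gamma_{ij}>0 .
$$
A placement is *legal* if $P(z)=0$. We study $P$, which dominates $f$ for large weights, and return to $f$ in Remarks 1 and 3.

### 2.2 Traps and safe paths

**Definition 1.** A *trap* is a placement from which no continuous path with nonincreasing $P$ reaches a legal placement. A path is *safe* if every $\beta_i$ and every $\varphi_{ij}$ is nonincreasing along it. A *slide* is a horizontal or vertical translation of one cell.

An illegal strict local minimum of $P$ is a trap. Along a safe path, $P$ is nonincreasing for all choices of weights at once.

**Lemma 1.** *Order a set of cells by their $x$-coordinates. Move these coordinates linearly to values, in the same order, at which the horizontal projections of the cells lie in $[0,W]$ and have disjoint interiors. Then the boundary terms and the mutual overlap terms of these cells do not increase.*

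*Proof.* Each $|x_i-x_j|$ is affine in time. Hence $(1-|x_i-x_j|/w_{ij})_+$ is convex, nonnegative and zero at the final time, so it is nonincreasing. The same applies to the horizontal part of $\beta_i$. ∎

### 2.3 Cells in rows

**Theorem 1.** *Suppose that all cells have height $1$ and that $H$ is an integer. Let $w=\max_iw_i$. If $\rho\le1-2w/W$, then $P$ has no trap, whatever the weights.*

*Proof.* We first move the cells into rows, in the spirit of the retraction to a grid in [7]. Fix $x$. The hyperplanes $y_i\in\frac12+\mathbb Z$ and $y_i-y_j\in\mathbb Z$ cut $y$-space into polytopes whose vertices lie in $(\frac12+\mathbb Z)^n$. By (1), $P$ is concave on each polytope. From any point of a segment, a concave function is nonincreasing toward at least one endpoint. We can therefore pass to faces of lower and lower dimension, and reach a vertex without increasing $P$.

The cells now lie in rows, some possibly outside the region, and different rows do not interact. The *load* of a row is the total width of its cells. A row is *light* if its load is at most $W-2w$. By hypothesis, the region always contains a light row.

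Any cell $i$ can be transferred to an adjacent light row without increasing an overlap term. Indeed, use Lemma 1 to pack that row from the left, skipping the horizontal projection of $i$. The skip wastes length at most $2w$, so the row fits. Then slide $i$ into the gap. The new load is at most $W-w$.

Call a row *bad* if its load exceeds $W$, or if it is nonempty and outside the region. Choose a bad row $k$ as far from the region as possible. Walk from $k$ toward a light row of the region, and stop at the first light row other than $k$. The preceding row is nonempty, so we can transfer one of its cells. No boundary term increases.

Repeat this while $k$ is bad. Each transfer takes a cell farther from $k$, within a bounded range of rows, so $k$ eventually ceases to be bad. The only rows that can become bad meanwhile lie strictly between $k$ and the region. Thus all bad rows can be eliminated. Lemma 1, applied to each row, then gives a legal placement. ∎

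## 3 The monotone legalization algorithm

In this section we assume
$$
S\le \min(W,H)^2/5000 . \tag{2}
$$

### 3.1 Growing a cavity

We remove cells one at a time from the surroundings of a base point and store them compactly next to it. This requires a base point with low density at every scale, a safe way to extract a cell, and a storage rule.

#### 3.1.1 Choice of the base point

For a set $J$ of cells, let $\sigma(J)=(\sum_{i\in J}\ell_i^2)^{1/2}$. The following lemma is the covering argument behind the Hardy–Littlewood maximal inequality [12, Chapter I].

**Lemma 2.** *For every placement there is a point $p\in[12\sqrt S,\,W-8\sqrt S]\times[2\sqrt S,\,H-5\sqrt S]$ such that*
$$
\max_{i\in J}\|z_i-p\|\ge20\,\sigma(J)\quad\text{for every nonempty }J. \tag{3}
$$

*Proof.* List the sets $J$ for which (3) fails at some point $p_J$, in order of nonincreasing $\sigma(J)$. Going through the list, select each set that is disjoint from those already selected.

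If (3) fails for $p$ and $J'$, then $J'$ shares a cell with a selected $J$ satisfying $\sigma(J)\ge\sigma(J')$. Hence $\|p-p_J\|<40\sigma(J)$. An $\ell^1$ ball of radius $r$ has area $2r^2$, so the points at which (3) fails cover area at most $3200S$. By (2), the stated rectangle has area at least $50.7\cdot63.7\,S>3200S$. ∎

#### 3.1.2 Extraction of a cell

For squares, $\varphi_{ij}$ depends only on $\|z_i-z_j\|_\infty$. This has the following consequence, for any choice of origin.

**Lemma 3.** *Let $i$ and $j$ be squares with $|x_i|\le y_i$ and $\|z_i\|\le\|z_j\|$. If $t>0$ and $\ell_i+\ell_j+t\le\|z_j\|$, then $\varphi_{ij}$ does not increase while $i$ slides down by $t$.*

*Proof.* Otherwise, at some height $y\in[y_i-t,y_i]$ we have
$$
|x_i-x_j|<y-y_j<(\ell_i+\ell_j)/2 .
$$
If $y_j\ge0$, then $\|z_j\|\le|x_i|+|x_i-x_j|+y_j<|x_i|+y\le\|z_i\|$. If $y_j<0$, then $|x_i|\le y+t$ gives
$$
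\|z_j\|\le y+t+|x_i-x_j|-y_j<\ell_i+\ell_j+t .
$$
Both conclusions contradict the hypotheses. ∎

For the rest of this section, take the point $p$ of Lemma 2 as the origin. By (3), $\ell_j\le\|z_j\|/20$ for all $j$. Any cell centered at the origin lies in the region, so moving a coordinate toward $0$ never increases a boundary term.

Case (b) below is a local counterpart of the Guibas–Yao theorem that disjoint rectangles can be translated away one at a time [13].

**Lemma 4.** *Let $R$ be a nonempty set of cells in their initial positions, and let $r=\min_{j\in R}\|z_j\|$. Ignore all other cells. Suppose that (a) all cells are squares, or (b) the placement is legal. Then some $c\in R$ with $\|z_c\|\le5r/4$ can be moved by at most two safe slides until its center has norm $3r/4$. The norm is at least $3r/4$ throughout.*

*Proof.* Choose $i\in R$ with $\|z_i\|=r$. By symmetry assume $y_i\ge|x_i|$, so that $|x_i|\le r/2\le y_i$.

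(a) Slide $i$ down by $r/4$. Lemma 3 applies because $\ell_i+\ell_j+r/4\le(\frac1{10}+\frac14)\|z_j\|$ for $j\in R$.

(b) Put $\delta=r/10$ and
$$
G=(x_i-\delta,x_i+\delta)\times(0,\infty),\qquad B=[x_i-\delta,x_i+\delta]\times[0,y_i+\delta/2].
$$
If $j\in R$ meets $B$, then $0.95\|z_j\|\le\|z_j\|-\ell_j\le1.15r$. Thus $\|z_j\|<5r/4$ and $\ell_j<\delta$. Moreover $|x_j|\le0.65r$, so $|y_j|\ge0.35r$, and the cell lies entirely above the $x$-axis.

Among the cells of $R$ meeting $G$, let $a$ have the lowest top edge, at height $t$. Since $i$ meets $G$, the cell $a$ meets $B$. If $a\subset\overline G$, put $c=a$.

Otherwise $a$ protrudes on one side, say the left. Try to slide it right until its left edge reaches $x_i-\delta$. It would travel less than $\delta$, and its right edge would stay left of $x_i$, hence in the region. If nothing obstructs this slide, perform it and put $c=a$. If a cell $j$ obstructs it, leave $a$ in place and put $c=j$. The left edge of $j$ lies between $x_i-\delta$ and $x_i$, and its vertical projection overlaps that of $a$. So $j$ meets $B$ and lies in $\overline G$.

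In every case $c$ now lies in $\overline G$ with its bottom edge below height $t$. Its center has norm at least $0.9r$ and abscissa at most $0.6r$ in absolute value. Lower it until the norm is $3r/4$. The center stops at height at least $0.15r$, so the cell stays above the $x$-axis. An obstructing cell would meet $G$ and have its top edge below $t$, which is impossible. ∎

#### 3.1.3 Storage in lanes

We use a shelf rule in the manner of Baker and Schwarz [14], with a capacity that grows over time.

**Lemma 5.** *Let squares of sides $s_1,s_2,\dots$ arrive in order, and put $\sigma_k=(s_1^2+\dots+s_k^2)^{1/2}$. Each square can be put on top of a stack in a vertical lane so that, after $k$ steps, the lanes have disjoint interiors and lie over $[0,6\sigma_k]$, and all stacks have height at most $3\sigma_k$.*

*Proof.* Square $k$ goes into a lane of width $\lambda$, where $\lambda$ is the integer power of two with $\lambda/2<s_k\le\lambda$. If no lane of this width is open, open one immediately to the right of all existing lanes. After placing the square, close the lane if its stack has height at least $2\sigma_k$. All heights are then at most $3\sigma_k$.

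The open lanes have distinct widths, each a power of two below $2\sigma_k$. Their total width is less than $4\sigma_k$. A lane of width $\lambda$ that was closed at step $m$ satisfies
$$
\sum_{i\text{ in the lane}}\frac{s_i^2}{\sigma_i}\ge\frac{\lambda}{2\sigma_m}\sum_{i\text{ in the lane}}s_i\ge\lambda .
$$
Since $s_i^2/\sigma_i\le2(\sigma_i-\sigma_{i-1})$, the closed lanes have total width at most $2\sigma_k$. ∎

To store a rectangular cell $i$, we center it in a square of side $\ell_i$.

### 3.2 The overall algorithm

Apply Lemma 5 to the cells in the order $1,\dots,n$. To the right of every lane insert an empty aisle of the same width, and put the result in the lower left corner of the region. This legal placement $z^\circ$ has width at most $12\sqrt S$ and height at most $3\sqrt S$. It depends only on the cell sizes.

> **Algorithm 1** (Monotone legalization)
>
> 1. Choose the origin by Lemma 2, and let $R$ consist of all cells.
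> 2. For $k=1,\dots,n$:
>    - Extract a cell by Lemma 4 and delete it from $R$.
>    - Let $\sigma_k=\sigma(J)$, where $J$ is the set of cells extracted so far, and let $F_k=[-\sigma_k,7\sigma_k]\times[-\sigma_k,4\sigma_k]$.
>    - Move the center of the cell to the nearest point of $F_k$, one coordinate at a time.
>    - Move it along $\partial F_k$ to the top side, and lower it to the position given by Lemma 5.
> 3. Take the cells in reverse order. Lift each to the top of the region, move it over its aisle, lower it, and slide it to its position in $z^\circ$.

**Theorem 2.** *Assume (2), and let $z'$ be any legal placement. Then $z$ can be joined to $z'$ by a safe path of at most $24n$ slides in each of the following cases:*

*(a) all cells are squares and $z$ is arbitrary;*

*(b) the cells are arbitrary rectangles and $z$ is legal.*

*Proof.* Consider round $k$ of step 2, with $r$ as in Lemma 4. The value of $r$ never decreases from one round to the next. So the first $k$ extracted cells all had initial norm at most $5r/4$, and (3) gives $\sigma_k\le r/16$. Every point of $F_k$ therefore has norm at most $11\sigma_k<3r/4$.

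The moving cell has sides at most $\sigma_k$. We check its three kinds of terms.

i) *Stored cells.* They lie in $[0,6\sigma_k]\times[0,3\sigma_k]$, so the moving cell avoids them while its center is not in the interior of $F_k$. This holds until the final descent, which takes place in its own lane.

ii) *Remaining cells.* The extraction is safe by Lemma 4. Afterwards the center $u$ of the moving cell satisfies $\|u\|\le3r/4$. Overlap with a remaining cell $j$ would require $\|z_j-u\|<\ell_j+\sigma_k$. But $\|z_j\|-\ell_j\ge0.95r>3r/4+\sigma_k$.

iii) *The boundary.* The extraction is safe, and on the way to $F_k$ both coordinates move toward $0$. By the margins in Lemma 2, the moving cell lies in the region whenever its center is in $F_k$.

Thus step 2 is safe, and it uses at most $2+2+3+1=8$ slides per cell.

After step 2, the stored cells lie to the right of all lanes and aisles of $z^\circ$, and at least $2\sqrt S$ below the top of the region. In reverse order, each cell is the top of its stack. Hence step 3 passes only through legal placements, using four slides per cell.

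We have joined $z$ to $z^\circ$ by at most $12n$ safe slides. Do the same for $z'$. That path consists of legal placements, so its reversal is also safe. ∎

**Remark 1.** In case (a), every sublevel set of $P$ is path connected. If $z$ lies in the region, so does the whole path. With net set $E$, the objective $f$ then never exceeds $f(z)+|E|(W+H)$, however large the weights are. After rescaling one axis, case (a) also covers cells with a common ratio $w_i/h_i$.

**Remark 2.** If $W=H$ and all aspect ratios are at most $A$, then (2) follows from $\rho\le1/(5000A)$. Under this condition the legal set is connected. Under the same condition, replacing each cell by its bounding square gives a penalty that has no traps and whose zeros are legal for the original cells.

## 4 Analysis of the strict local minima

Two cells are in *contact* if their interiors are disjoint and their boundaries share a segment of positive length. If $i$ touches $j$ from the left, then for all small displacements $\xi$,
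$$
\varphi_{ij}(z+\xi)=(\xi_i^x-\xi_j^x)_+/w_{ij}. \tag{4}
$$
Vertical contacts are analogous. A contact with a wall contributes a term of the same form to $\beta_i$, with denominator $1$ and with zero displacement for the wall. We will use the elementary inequality
$$
\sum_{k=1}^m(t_{k-1}-t_k)_+\ge(t_0-t_m)_+ \tag{5}
$$
along chains of contacts. Note also that if $t_0=t_m=0$ and the sum vanishes, then every $t_k$ is zero.

### 4.1 Squares and rigid legal placements

**Theorem 3.**

*(i) If all cells are squares and $\rho<1/8$, then $P$ has no strict local minimum, whatever the weights.*

*(ii) Let $A\ge1$ and $\rho_0>2A/(1+A)^2$. There is an instance with a square region, aspect ratios at most $A$ and $\rho<\rho_0$ whose legal set is disconnected.*

*(iii) Let $\rho_0>1/2$. There is an instance with a square region, square cells and $\rho<\rho_0$ for which $P$, with equal weights, has an illegal strict local minimum.*

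*In (ii) and (iii), the cells can be arbitrarily small relative to the region.*

*Proof.* (i) The balls $\{p:\|p-z_j\|\le2\ell_j\}$ have total area $8S<WH$. Take as origin a point of the region outside all of them. Let $i$ minimize $\|z_i\|$, and assume $y_i\ge|x_i|$ by symmetry. Then $y_i>\ell_i$, and $\ell_i+\ell_j<\|z_j\|$ for all $j$. The first inequality keeps $i$ clear of the bottom wall. By the second and Lemma 3, a short downward slide of $i$ is safe.

(ii) We use a variant of the classical Pythagorean tiling. For integers $a\ge b\ge2$, put $d=a+b-1$ and consider the tiles and holes
$$
Q=[0,a]\times[0,b],\quad Q'=[a,d+1]\times[b-1,d],\qquad O=[1,a]\times[b,d],\quad O'=[a,d]\times[0,b-1].
$$
Their translates by the lattice generated by $(1,d)$ and $(d,-1)$ tile the plane. Indeed, moving the strip $[d,d+1]\times[b-1,d]$ by $(-d,1)$ turns their union into the fundamental domain $[0,d]^2\cup([0,1]\times[d,d+1])$. From the coordinates, the boundary of each hole is covered by four tiles, and each side of a tile shares a unit segment with another tile.

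Take the region $[0,L]^2$ with $L$ a large integer. Use as cells the tiles contained in $[2,L]^2$. Leave a hole empty if all four tiles around it are used, and fill the rest of the region with unit squares.

Every cell now has a contact on each of its four sides. It therefore lies on a horizontal and a vertical chain of contacts from wall to wall. By (4), the contact terms have a positive sum for every small $\xi\ne0$. So the placement is an isolated point of the legal set. That set has other points, since a unit square fits into a hole.

As $L\to\infty$, the utilization tends to $2ab/(d^2+1)$. This tends to $2A/(1+A)^2$ for $a=\lfloor Ab\rfloor$ and $b\to\infty$.

(iii) Take $a=b$ and all weights equal to $1$. Replace the unit squares in $[0,2]^2$ by two coincident $2\times2$ cells, numbered $1$ and $2$. Let $U(\xi)$ be the sum of all contact terms, which is still positive for small $\xi\ne0$.

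Suppose that $\xi_1^x\ge\xi_2^x$. The bottom row joins cell $1$ to the right wall, and cell $2$ touches the left wall. By (4) and (5),
$$
U\ge\tfrac23(\xi_1^x)_++(-\xi_2^x)_+\ge\tfrac23|\xi_1^x-\xi_2^x| .
$$
The same bound holds with the two cells or the two axes exchanged. The only term that is positive at $z$ is $\varphi_{12}$, and it decreases by $\frac12\|\xi_1-\xi_2\|_\infty\le\frac34U$. Hence $P(z+\xi)-P(z)\ge U/4>0$. ∎

Part (ii) shows that the order $1/A$ for connectedness in Remark 2 is optimal.

### 4.2 Nearly square cells

We now show that Theorem 2(a) and Theorem 3(i) fail under the slightest variation in shape.

**Theorem 4.** *Let $A>1$, and let $\Gamma\ge1$ be an integer. There is a library of twelve rectangles, all of aspect ratio at most $A$, with the following property. For every integer $T\ge1$ there is an illegal placement $z$ of $n=\Theta(T)$ library cells inside a square region of side $\Theta(T)$, and there are $c,\varepsilon>0$, such that*
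$$
P(z+\xi)\ge P(z)+c\,\gamma\|\xi\|\qquad\text{for }\|\xi\|\le\varepsilon \tag{6}
$$
*whenever $\gamma>0$ and all weights lie in $[\gamma,\Gamma\gamma]$. The utilization is $\Theta(1/n)$. The constants in $\Theta$ depend only on $A$ and $\Gamma$.*

The placement is a chain of piles of large cells, separated by small filler squares. Four cells in each pile lack a contact on one side. They are pressed against their remaining contacts by overlap with the other cells of the pile.

*Proof.* We may take $\gamma=1$. Fix an integer $K\ge20$ with $(K+6)/(K-6)\le A$, and put
$$
N=70\Gamma,\qquad \nu=2N+18,\qquad M=24\Gamma\nu^2 .
$$

**(i) The large cells.** Define $q_s=(a_s,b_s)$ by
$$
q_0=(-4,4),\quad q_1=(-3,3),\quad q_2=(-1,2),\quad q_3=(1,-2),\quad q_4=(3,-3),\quad q_5=(4,-4).
$$
The $a_s$ increase, the $b_s$ decrease, and $q_{5-s}=-q_s$. After a translation, the region is $[-4,TK+4]^2$.

For $1\le m\le T$, a cell of type $[s,e]$ in *stage* $m$ has lower left corner $q_s+(m-1)(K,K)$ and upper right corner $q_e+m(K,K)$. We call $s$ its *start* and $e$ its *end*. Each stage consists of the following $\nu$ cells:

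- *inner cells*: $N$ copies each of $[1,1]$ and $[4,4]$, and one copy of each of the other fourteen types with $1\le s,e\le4$;
- *outer cells*: one copy each of $[0,2]$, $[5,2]$, $[3,0]$ and $[3,5]$.

All their sides lie in $[K-6,K+6]\subset[K/2,2K]$. The inner cells have nine different sizes, and the outer cells have two. Cells of different stages share at most a corner, because $a_s\le a_e$ and $b_s\le b_e$ together force $s=e$.

**(ii) The fillers.** The twelfth library cell is a square of side $1/M$. At *junction* $k$, for $1\le k<T$, tile the five blocks
$$
[a_{j-1},a_j]\times[b_j,b_{j-1}]+k(K,K),\qquad 1\le j\le5,
$$
with these fillers. At junctions $0$ and $T$, tile instead
$$
\bigcup_{j=1}^5[-4,a_j]\times[-4,b_{j-1}]\qquad\text{and}\qquad\bigcup_{j=1}^5[a_{j-1},4]\times[b_j,4]+T(K,K).
$$
By the monotonicity of $a_s$ and $b_s$, no filler overlaps a large cell.

The rows of block $j$ run from every stage-$k$ cell with end $j-1$ to every stage-$(k+1)$ cell with start $j$. Its columns run from end $j$ to start $j-1$. Together with the two corner junctions, this gives the following *links*, each carried by at least $M$ rows or columns of fillers.

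| | Between consecutive stages | At junction $0$ | At junction $T$ |
|---|---|---|---|
| $x$-links | end $e\to$ start $e+1$ | left wall $\to$ start $\ge1$ | end $\le4\to$ right wall |
| $y$-links | end $e\to$ start $e-1$ | bottom wall $\to$ start $\le4$ | end $\ge1\to$ top wall |

Let $C(\xi)$ be the sum of the numerators in (4) over all horizontal and vertical contacts, including those with walls. Every contact involves a filler or a wall, so its denominator is at most $K$. The contacts therefore contribute at least $C/K$ to $P(z+\xi)-P(z)$.

Let $V_k^x$ be the maximum of $(\xi_i^x-\xi_j^x)_+$ over the $x$-links $i\to j$ at junction $k$, and define $V_k^y$ likewise. Set both to zero for $k\notin\{0,\dots,T\}$. By (5),
$$
C\ge M\sum_k(V_k^x+V_k^y). \tag{7}
$$

**(iii) Relative displacements within a stage.** Fix one coordinate and omit its superscript. Let $\overline\xi_m$ be the largest displacement of a stage-$m$ cell with end in $\{1,\dots,4\}$. Let $\underline\xi_m$ be the smallest displacement of a stage-$m$ cell with start in $\{1,\dots,4\}$. Inner cells belong to both families, so $\underline\xi_m\le\overline\xi_m$. Set both quantities to zero for $m\notin\{1,\dots,T\}$.

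For all $e,s\in\{1,\dots,4\}$ we have the chains of links
$$
\begin{aligned}
x:&\quad(\text{end }e)\to[e+1,2]\to[3,2]\to[3,s-1]\to(\text{start }s),\\
y:&\quad(\text{end }e)\to[e-1,2]\to[1,4]\to[3,s+1]\to(\text{start }s).
\end{aligned}
$$
All these types occur in every stage. If a chain extends beyond the stages $1,\dots,T$, cut it off there; by the table, the cell at the cut is linked to the wall. Therefore, for every $m\in\mathbb Z$,
$$
\overline\xi_m\le\underline\xi_{m+4}+V_m+V_{m+1}+V_{m+2}+V_{m+3}. \tag{8}
$$

Let $D_m$ be the sum of $\overline\xi_m-\underline\xi_m$ over the two coordinates. Summing (8) over $m\in\mathbb Z$ and using (7), we obtain
$$
\sum_mD_m\le4C/M . \tag{9}
$$
The constant here does not depend on $T$, which is what allows a fixed library.

**(iv) The overlap terms of a stage.** Fix a stage $m$ and one of its inner cells $i_0$. Put $\eta_i=\xi_i-\xi_{i_0}$ and $D=D_m$. The definitions in (iii) give:

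- $\|\eta_i\|\le D$ for inner cells;
- $\eta_i^x,\eta_i^y\le D$ for $[0,2]$ and $[5,2]$;
- $\eta_i^x,\eta_i^y\ge-D$ for $[3,0]$ and $[3,5]$.

Up to a common translation, twice the center of $[s,e]$ is $q_s+q_e$. This yields the following table.

| $i$ | $j$ | $2(z_i-z_j)$ | $(2w_{ij},2h_{ij})$ | $\varphi_{ij}$ near $z$ |
|---|---|---|---|---|
| $[0,2]$ | $[1,1]$ | $(1,0)$ | $(2K+3,\,2K-2)$ | $1-(x_i-x_j)/w_{ij}$ |
| $[0,2]$ | $[4,4]$ | $(-11,12)$ | $(2K+3,\,2K-2)$ | $1-(y_i-y_j)/h_{ij}$ |
| $[5,2]$ | $[1,1]$ | $(9,-8)$ | $(2K-5,\,2K+6)$ | $1-(x_i-x_j)/w_{ij}$ |
| $[5,2]$ | $[4,4]$ | $(-3,4)$ | $(2K-5,\,2K+6)$ | $1-(y_i-y_j)/h_{ij}$ |

The last line uses $4/(2K+6)>3/(2K-5)$, which holds for $K\ge20$.

Let $i$ be $[0,2]$ or $[5,2]$, and let $j$ be a copy of $[1,1]$. Since $-\eta_i^x\ge|\eta_i^x|-2D$, the weighted term of this pair changes by
$$
\frac{\gamma_{ij}}{w_{ij}}(\eta_j^x-\eta_i^x)\ge\frac{\gamma_{ij}}{w_{ij}}\bigl(|\eta_i^x|-3D\bigr)\ge\frac{|\eta_i^x|}{2K}-\frac{6\Gamma D}K .
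$$
Each copy of $[4,4]$ gives the same bound with $|\eta_i^y|$. The half-turn $[s,e]\mapsto[5-e,5-s]$ gives these bounds for $[3,5]$ and $[3,0]$, with $[1,1]$ and $[4,4]$ exchanged.

For every other pair in the stage, (1) shows that the weighted term changes by at least $-\frac{2\Gamma}K(\|\eta_i\|+\|\eta_j\|)$. Each outer cell belongs to $14+3=17$ such pairs.

Let $R_m$ be the sum of $\|\eta_i\|$ over the four outer cells. The stage has fewer than $\nu^2/2$ pairs, so its terms change in total by at least
$$
\frac{(N/2-34\Gamma)R_m-3\Gamma\nu^2D_m}K\ \ge\ \frac{R_m-3\Gamma\nu^2D_m}K . \tag{10}
$$

**(v) Strict minimality.** All terms not yet considered vanish at $z$ and are nonnegative. Adding the contact terms to (10), and using (9) and the value of $M$, we get for small $\xi$
$$
P(z+\xi)-P(z)\ge\frac1K\Bigl(\frac C2+\sum_mR_m\Bigr). \tag{11}
$$

Suppose that the right side vanishes. Then all $V_k$ vanish, and (8) gives $\underline\xi_m\le\overline\xi_m\le\underline\xi_{m+4}$ for every $m\in\mathbb Z$. These quantities are zero for large $|m|$, hence for all $m$. So the inner cells do not move, and since $R_m=0$, neither do the outer cells. Each filler lies on a horizontal and a vertical chain of contacts whose ends are large cells or walls. Since $C=0$, the fillers do not move either.

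The right side of (11) is thus continuous, positively homogeneous, independent of the weights and positive for $\xi\ne0$. This proves (6). The cells of a stage overlap, so $z$ is illegal. Finally, the number of cells and their total area are both $\Theta(T)$, while the region has area $(TK+8)^2$. ∎

**Remark 3.** The wirelength is Lipschitz. For any netlist and all sufficiently large $\gamma$, the placement of Theorem 4 is therefore a strict local minimum of $f$, surrounded by a barrier of height $\Omega(\gamma)$. For large $T$ these instances satisfy (2), so their legal sets are nonempty and connected. The obstruction is created by the penalty itself.

**Remark 4.** The order $1/n$ is optimal for a fixed library. Let $\ell$ be its longest side. If $W=H\ge n\ell$, Lemma 1 safely separates all horizontal projections, after which the cells can slide vertically into the region. So a trap requires $W<n\ell$, and hence $\rho=\Omega(1/n)$.

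## 5 Conclusion

For a class of instances with square regions, define the *critical utilization* as the supremum of the values $\rho_0$ with the following property: for some $\delta>0$, no instance with $\rho\le\rho_0$ and $\max_i\ell_i\le\delta W$ has a trap, for any positive weights. Our results give the following values.

| Cells | Critical utilization | Source |
|---|---|---|
| Equal height, integer number of rows | $1$ | Theorem 1 |
| Squares of arbitrary sizes | between $1/5000$ and $1/2$ | Theorems 2 and 3 |
| Aspect ratio at most $A$, for any $A>1$ | $0$ | Theorem 4 |

Thus no area ratio, whether $1.8$ or larger, makes the hat penalty free of traps for general rectangles. This is a worst-case statement. The library in Theorem 4 has very unequal cell sizes, and the theorem does not say how often a randomly initialized method meets a trap.

We have not determined the exact constant for squares. For strict local minima alone it lies between $1/8$ and $1/2$, and it remains open whether $1/2$ is the true value in either sense.

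## References

[1] Y.-S. Yue, Y.-H. Dai, H. Yu: An efficient stochastic subgradient method for the global placement problem in very large-scale integration circuits. arXiv:2412.20425.

[2] W. Zhu, J. Chen, Z. Peng, G. Fan: Nonsmooth optimization method for VLSI global placement. IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst. 34, 642–655 (2015).

[3] Y. Yimamu, G. Pastor-Rué, J. Cortadella: Chip floorplanning combining convex and non-convex optimization. arXiv:2607.21408.

[4] J. W. Moon, L. Moser: Some packing and covering theorems. Colloq. Math. 17, 103–110 (1967).

[5] J. E. Hopcroft, J. T. Schwartz, M. Sharir: On the complexity of motion planning for multiple independent objects; PSPACE-hardness of the "warehouseman's problem". Int. J. Robot. Res. 3(4), 76–88 (1984).

[6] R. Sharma, Y. Aloimonos: Coordinated motion planning: the warehouseman's problem with constraints on free space. IEEE Trans. Syst. Man Cybern. 22, 130–141 (1992).

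[7] H. Alpert, U. Bauer, M. Kahle, R. MacPherson, K. Spendlove: Homology of configuration spaces of hard squares in a rectangle. Algebr. Geom. Topol. 23, 2593–2626 (2023).

[8] J. González, M. Kahle, N. Wawrykow: The 15 Puzzle and homological stability in the space direction. arXiv:2602.21300.

[9] K. Böröczky: Über stabile Kreis- und Kugelsysteme. Ann. Univ. Sci. Budapest. Eötvös Sect. Math. 7, 79–82 (1964).

[10] M. Kahle: Sparse stable packings of hard discs in a box. arXiv:0908.1830.

[11] L. Venturi, A. S. Bandeira, J. Bruna: Spurious valleys in one-hidden-layer neural network optimization landscapes. J. Mach. Learn. Res. 20 (2019).

[12] E. M. Stein: Singular Integrals and Differentiability Properties of Functions. Princeton University Press (1970).

[13] L. J. Guibas, F. F. Yao: On translating a set of rectangles. In: Proc. 12th ACM Symposium on Theory of Computing, 154–160 (1980).

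[14] B. S. Baker, J. S. Schwarz: Shelf algorithms for two-dimensional packing problems. SIAM J. Comput. 12, 508–525 (1983).
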